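\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{restated}{Theorem~\ref{thm:star} (restated)}
\newcommand{\E}{\mathbb E_{\gamma}}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}
\newcommand{\ddtt}{\frac{\mathrm d^2}{\mathrm dt^2}}

\title{Rotating Velocities: A Short Proof of the Geodesic\\
Log-Concavity Criterion for Gaussian Stars}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Riemannian metric learned from data is useful for interpolation when its
geodesics avoid regions of low density. For Gaussian mixtures, Brinkmann et
al.\ proposed the metric $P^2$, where $P$ is the expected component
precision. Their main theorem determines exactly when the log-density is
concave along a geodesic, assuming a common mean and commuting covariances.

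We prove this theorem by a shorter argument that needs neither the Hessian
of the log-density nor the Christoffel symbols. In terms of the scaled
velocity $v=P\dot z$, the log-density has derivative $-z^\top v$, and the
geodesic equation says that $v$ rotates. The two terms of the criterion are
then the two terms of the product rule. The argument also extends to
covariances that do not commute.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Pullback geometry interpolates between observations by mapping them to a
latent space, joining them by a geodesic, and mapping the result
back~\cite{pullback,score}. If the latent log-density is concave along this
geodesic, no intermediate point has lower latent density than both
endpoints. Diepeveen et al.~\cite{score} established this property for a
single Gaussian, where the latent geodesics are straight lines.

Brinkmann et al.~\cite{source} extended the construction to Gaussian
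mixtures, for which the metric varies in space. Their Theorem~1 concerns
\emph{Gaussian stars}, whose components have a common mean and a common
eigenbasis. It writes the second derivative of the log-density along a
geodesic as a negative term plus a covariance-weighted sum of squares.

Their proof, the only earlier one known to us, computes the Euclidean
Hessian of the log-density and the Christoffel symbols of the metric. It
contracts the symbols with the score and two copies of the velocity, cancels
part of the result against the Hessian, and factors what remains into
squares. Most of these steps become unnecessary once the velocity is
expressed in an orthonormal frame, a classical device from
mechanics~\cite{poincare,hamel,virial}.

This note makes two contributions:
\begin{itemize}
\item We prove the full theorem, for every dimension and number of
components, from the Euler--Lagrange equation and first derivatives of the
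mixture. Each square appears already factored.

\item We apply the same argument without a common eigenbasis. In
particular, every planar mixture of rotated copies of one centred Gaussian
is log-concave along all geodesics.
\end{itemize}

Appendix~\ref{app:related} compares the argument with earlier work.
Section~\ref{sec:background} fixes notation, and Section~\ref{sec:main}
states the results and explains the mechanism. The complete proof of the
theorem is in Appendix~\ref{app:star}.

\section{Background}
\label{sec:background}

Consider a centred mixture $p_Z(z)=\sum_{k=1}^K w_k\mathcal N(z;0,A_k)$ on
$\mathbb R^d$, with weights $w_k>0$ summing to one and covariances
$A_k\succ0$. Following~\cite{source}, its responsibilities, expected
precision, and metric are
\[
\gamma_k(z)=\frac{w_k\mathcal N(z;0,A_k)}{p_Z(z)},
\qquad
P(z)=\sum_{k=1}^K\gamma_k(z)A_k^{-1},
\qquad
g_Z(z)=P(z)^2 .
\]
The matrix $P$ is a smoothly varying convex combination of positive-definite
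matrices, so $g_Z$ is a Riemannian metric. We write $\E$ and
$\operatorname{Cov}_\gamma$ for the mean and covariance when the index $k$
is drawn with probabilities $\gamma_k(z)$.

We use one standard fact: affinely parametrized geodesics are the critical
points of the energy with fixed endpoints~\cite[\S12]{milnor}. They
therefore satisfy the Euler--Lagrange equation
\begin{equation}
\label{eq:el}
\ddt\frac{\partial\mathcal L}{\partial\dot z_i}
=\frac{\partial\mathcal L}{\partial z_i},
\qquad
\mathcal L(z,\dot z)=\tfrac12\|P(z)\dot z\|_2^2 .
\end{equation}
The \emph{pointwise log-concavity condition} on such a geodesic is
$\ddtt\log p_Z(z(t))\le0$.

\section{Geodesic Log-Concavity in an Orthonormal Frame}
\label{sec:main}

The matrix $P$ appears both in the metric and in the score
$\nabla\log p_Z=-Pz$. The variable $v=P\dot z$, which is the velocity in the
$g_Z$-orthonormal frame formed by the columns of $P^{-1}$, absorbs it in
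both places.

\subsection{Star-shaped densities}

For a Gaussian star written in its common eigenbasis, let
\[
A_k^{-1}=\operatorname{diag}(q_{k,1},\ldots,q_{k,d}),
\qquad
\rho_i=\E[q_{k,i}],
\qquad
C_{ij}=\operatorname{Cov}_\gamma[q_{k,i},q_{k,j}].
\]
Both $\rho_i$ and $C_{ij}=C_{ji}$ depend on $z$, and
$P=\operatorname{diag}(\rho_1,\ldots,\rho_d)$.

\begin{theorem}[{Brinkmann et al.~\cite[Theorem~1]{source}}]
\label{thm:star}
For a Gaussian star, every affinely parametrized geodesic $z(t)$ of
$g_Z=P^2$ satisfies
\begin{equation}
\label{eq:star}
\ddtt\log p_Z(z(t))
=-\dot z^\top P\dot z
+\sum_{1\le i<j\le d}C_{ij}
\left(\sqrt{\frac{\rho_i}{\rho_j}}\,\dot z_iz_j
-\sqrt{\frac{\rho_j}{\rho_i}}\,z_i\dot z_j\right)^2 .
\end{equation}
The pointwise log-concavity condition thus holds exactly when the right-hand
side is nonpositive.
\end{theorem}

\paragraph{Where the squares come from.}
Let $W_{ij}=v_iz_j-z_iv_j$. The proof establishes two first-order equations,
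\[
\ddt\log p_Z=-z^\top v,
\qquad
\dot v=\Omega v
\quad\text{with}\quad
\Omega_{ij}=\frac{C_{ij}}{\rho_i\rho_j}W_{ij}.
\]
The matrix $\Omega$ is skew-symmetric, so $v$ rotates, and
$-z^\top\Omega v=\sum_{i<j}\Omega_{ij}W_{ij}$. One factor $W_{ij}$ comes
from the rate of rotation and the other from the pairing with $z$.

\subsection{Stars with arbitrary orientations}

The same substitution applies when the covariances do not commute. This
extension is not used in the proof of Theorem~\ref{thm:star}.

\begin{proposition}[Shared-mean mixtures]
\label{prop:general}
For arbitrary $A_k\succ0$, put $L_k=A_k^{-1}-P$ and $M_k=P^{-1}L_k$. Along
every affinely parametrized geodesic of $g_Z$,
\begin{equation}
\label{eq:general}
\ddtt\log p_Z(z(t))
=-\dot z^\top P\dot z
+\E\!\left[(z^\top M_kz)(v^\top M_kv)-(z^\top M_kv)(v^\top M_kz)\right].
\end{equation}
If $d=2$, the log-concavity condition holds at $z$ for every velocity if and
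only if
\begin{equation}
\label{eq:planar}
(z^\top P^{-1}z)\,\E[\det L_k]\le1 .
\end{equation}
If $d=2$ and all $A_k$ have the same determinant, it holds everywhere.
\end{proposition}

For diagonal covariances, Equation~(\ref{eq:planar}) is the planar criterion
$(z_1^2/\rho_1+z_2^2/\rho_2)C_{12}\le1$ of~\cite{source}. The last assertion
covers any number of congruent arms, with arbitrary angles and weights. Both
results are proved in Appendix~\ref{app:derivations}.

\section{Conclusion}

The log-concavity criterion for Gaussian stars is the product rule for
$-z^\top v$. Motion of the point $z$ gives the negative term, and rotation
of the scaled velocity $v$ gives the weighted squares. The argument relies
on the common mean, which makes the score equal to $-Pz$. With distinct
means the score has an additional term, and we do not treat that case.

\section*{AI Use Statement}

This note, including its proofs, was written by Claude (Anthropic).

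\appendix

\section{Related Work}
\label{app:related}

The theorem comes from data-driven geometry and the method from analytical
mechanics. We record what is taken from each.

\paragraph{Pullback geometry and mixtures.}
The single-Gaussian metric and its log-concavity property are due
to~\cite{score}, which builds on~\cite{pullback}. The metric $P^2$,
Theorem~\ref{thm:star}, and the diagonal case of Equation~(\ref{eq:planar})
are due to~\cite{source}. Our proof shares with Appendix~C.3 of that paper
the elementary formulas for $\partial_j\log p_Z$ and $\partial_j\rho_i$,
which we rederive, and the grouping of indices into pairs. It differs in
never solving for $\ddot z$. Working with $\ddot z$ splits $\dot v$ into
$P\ddot z+\dot P\dot z$. The term
$-z^\top\dot P\dot z=\sum_{i,j}C_{ij}z_iz_j\dot z_i\dot z_j$ then appears in
the Euclidean Hessian, only to be cancelled by part of the Christoffel
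contraction. Keeping $\dot v$ whole replaces both computations by
Equation~(\ref{eq:rotation}) below.

\paragraph{Quasi-velocities and virial identities.}
Components of a velocity in a moving frame are called quasi-velocities, and
equations of motion in these variables go back to Poincar\'e~\cite{poincare}
and Hamel~\cite{hamel}, among others. Differentiating the pairing of position
with momentum is the idea behind Clausius's virial theorem, which Cari\~nena
et al.~\cite{virial} formulate in quasi-velocities. We borrow these ideas
but use no result from these works. Our observation is that, for the metric
$P^2$, the derivative of the log-density is itself such a pairing.

\section{Geometric Derivations}
\label{app:derivations}

\subsection{Gaussian stars}
\label{app:star}

\begin{restated}
For a Gaussian star, Equation~\textup{(\ref{eq:star})} holds along every
affinely parametrized geodesic of $g_Z=P^2$.
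\end{restated}

\begin{proof}
Since $\partial_j\log\mathcal N(z;0,A_k)=-q_{k,j}z_j$, we obtain in turn
\begin{equation}
\label{eq:first}
\partial_j\log p_Z=-\rho_jz_j,
\qquad
\partial_j\gamma_k=-\gamma_k(q_{k,j}-\rho_j)z_j,
\qquad
\partial_j\rho_i=-C_{ij}z_j .
\end{equation}
Put $v_i=\rho_i\dot z_i$ and $W_{ij}=v_iz_j-z_iv_j$. Then
$\ddt\log p_Z=-z^\top v$, so
\begin{equation}
\label{eq:product}
\ddtt\log p_Z=-\dot z^\top P\dot z-z^\top\dot v .
\end{equation}
For $\mathcal L=\frac12\sum_j(\rho_j\dot z_j)^2$, Equation~(\ref{eq:el})
reads $\ddt(\rho_iv_i)=\sum_jv_j\dot z_j\,\partial_i\rho_j$. Subtracting
$\dot\rho_iv_i$ and using Equation~(\ref{eq:first}) gives
\begin{equation}
\label{eq:rotation}
\rho_i\dot v_i
=\sum_j\bigl(v_j\,\partial_i\rho_j-v_i\,\partial_j\rho_i\bigr)\dot z_j
=\sum_jC_{ij}W_{ij}\frac{v_j}{\rho_j}.
\end{equation}
Because $C$ is symmetric and $W$ is skew-symmetric,
\[
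-z^\top\dot v
=-\sum_{i,j}\frac{C_{ij}W_{ij}}{\rho_i\rho_j}\,z_iv_j
=\sum_{i<j}C_{ij}\,\frac{W_{ij}^2}{\rho_i\rho_j}.
\]
This is the sum in Equation~(\ref{eq:star}), whose bracket equals
$W_{ij}/\sqrt{\rho_i\rho_j}$.
\end{proof}

\subsection{Arbitrary orientations}
\label{app:general}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
We still have $\nabla\log p_Z=-Pz$, so Equation~(\ref{eq:product}) holds
with $v=P\dot z$. From $\nabla\gamma_k=-\gamma_kL_kz$ and $\E[L_k]=0$ we get
$\partial_iP=-\E[(L_kz)_iL_k]$. Equation~(\ref{eq:el}) reads
$\ddt(Pv)_i=\dot z^\top(\partial_iP)v$, and subtracting $\dot Pv$ gives
\[
P\dot v=\E\!\left[(\dot z^\top L_kz)\,L_kv-(\dot z^\top L_kv)\,L_kz\right].
\]
Multiply on the left by $-z^\top P^{-1}$ and use
$\dot z^\top L_k=v^\top M_k$. Together with Equation~(\ref{eq:product}),
this proves Equation~(\ref{eq:general}).

Now let $d=2$, and set $a=P^{-1/2}z$ and $b=P^{-1/2}v$. Write $[z,v]$ for
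the matrix with columns $z,v$. The expression averaged in
Equation~(\ref{eq:general}) is
$\det([z,v]^\top M_k[z,v])=(\det L_k)(\det[a,b])^2$, so
\[
\ddtt\log p_Z=-\|b\|_2^2+\E[\det L_k]\,(\det[a,b])^2 .
\]
As $b$ ranges over unit vectors, $(\det[a,b])^2$ takes all values between
$0$ and $\|a\|_2^2=z^\top P^{-1}z$. This gives the criterion in
Equation~(\ref{eq:planar}).

Finally, the determinant is a quadratic form on $2\times2$ matrices, so the
pairwise formula for a variance gives
\[
\E[\det L_k]=\sum_{k<l}\gamma_k\gamma_l\det\bigl(A_k^{-1}-A_l^{-1}\bigr).
\]
A positive summand would make $A_k^{-1}-A_l^{-1}$ positive or negative
definite, which forces $\det A_k\ne\det A_l$. If all the determinants agree,
then $\E[\det L_k]\le0$, and Equation~(\ref{eq:planar}) holds at every $z$.
\end{proof}

\end{document}
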